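# STAIR: Lifelong Learning with the Optimal Trade-off among Examples, Tasks and Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifelong learners such as ELLA represent each task as a sparse combination of $k$ shared components in $\mathbb R^d$. With unlimited computation, this structure reduces the number of examples needed per task to order $\log k$ after about $d$ tasks. We determine how much of this benefit survives a limit on running time.

We give a deterministic one-pass algorithm, STAIR, that competes with the globally best library on every sequence of tasks. For each fixed $m\le\ln k$, it runs in polynomial time and needs order $mk^{1/m}$ examples per task after about $d^m$ tasks. Assuming that known thresholds for refuting random constraint satisfaction problems are optimal, no polynomial-time learner improves on this by more than an absolute constant until it has seen about $d^{m+1}$ tasks. This includes batch learners. The bounds also match for subexponential time budgets, and up to logarithmic factors for general patterns of sharing.

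## 1. Introduction

A lifelong learner meets prediction tasks one after another, and should need less data for each as its experience grows. ELLA (Ruvolo & Eaton, 2013) pursues this goal with a library of $k$ components, of which each task uses only a few. Once the library is known, a sparse combination can be learned from order $\log k$ examples, whereas a dense one needs order $k$. ELLA's experiments suggest that the library can be learned quickly and sequentially, with almost no loss relative to batch multi-task learning (MTL).

Existing theory does not say how far this promise can be kept. ELLA is guaranteed only to approach stationary points on i.i.d. tasks, and the batch method against which it was tested is also a local search. General bounds of order $\log k$ concern a global minimizer that is not known to be efficiently computable. Two questions remain: what does a learner lose by being efficient, and what more does it lose by being sequential?

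We answer both in the worst case. Define

$$\Gamma_m(k)=\min_{1\le j\le m} j\,k^{1/j},$$

where $j$ is an integer. This equals $mk^{1/m}$ for $m\le\ln k$ and then levels off at order $\log k$. Suppose there are $T=d^\tau$ tasks with $n$ examples each, and the learner has time $d^{O(d^\sigma)}$, so that $\sigma=0$ means polynomial time. As $d\to\infty$, the optimal excess risk over the best library is, up to absolute constants,

$$\min\left\{1,\sqrt{\frac{\Gamma_m(k)}{n}}\right\},\qquad m=\left\lceil\frac{\tau-1}{1-\sigma}\right\rceil, \tag{1}$$

away from the points where $m$ jumps. The upper bound is unconditional and is attained by STAIR (Sparse Transfer by Averaging Implicit Representations). The lower bound assumes the refutation hypothesis of Section 3.5. Together they have three consequences.

- With fewer than $d^{2-\delta}$ tasks but more than $d^{1+\delta}$, sparsity does not help a polynomial-time learner. Tasks that use one component are as hard as tasks that use all $k$.
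- Each further factor of $d$ in the number of tasks buys exactly one more step: $k$, $k^{1/2}$, $k^{1/3},\dots$ examples per task.
- A one-pass learner that never revises an old model matches every batch learner in the same time class, up to a constant factor.

## 2. Related Work

The sparsely shared library was proposed for MTL by Kumar & Daumé III (2012) and Maurer et al. (2013). The latter proved a $\sqrt{\log k/n}$ rate for the global empirical minimizer. Alquier et al. (2017) obtained lifelong regret bounds using exponential weights over representations, and Wang et al. (2025) used an oracle for multi-task risk minimization. None of these results gives a polynomial-time algorithm. Efficient methods with global guarantees mostly learn a shared subspace or quadratic regularizer (Balcan et al., 2015; Bullins et al., 2019), and their cost per task is at least linear in the dimension of the subspace.

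The closest algorithmic work is by Hazan & Ma (2016). They use a sum-of-squares relaxation for improper unsupervised dictionary learning, and obtain code length proportional to $k^{1/p}$ from $d^{O(p)}$ fully observed vectors. The idea of exchanging relaxation degree for a root of $k$ is present there. Similar exchanges are known when each task follows one of $k$ regression vectors and the inputs satisfy distributional assumptions (Kong et al., 2020; Diakonikolas et al., 2025). For Gaussian inputs, high-order moments can sometimes be handled implicitly at polynomial cost (Diakonikolas & Kane, 2024). We allow arbitrary inputs, overlapping task groups and adversarial order, and we identify the exact exponents.

Random constraint satisfaction problems were used to prove trade-offs between data and time by Daniely et al. (2013) and Barak & Moitra (2016). Our reduction follows their strategy of turning a learner into a refutation algorithm.

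STAIR builds on four known ideas:

- polynomial potentials for prediction (Cover, 1965; Gentile, 2003);
- matrix exponential weights with second-order bounds (Tsuda et al., 2005; Hazan et al., 2012; Steinhardt & Liang, 2014);
- online selection of spanning inputs (Woodruff & Yasuda, 2022);
- Kikuchi matrices (Wein et al., 2019; Guruswami et al., 2022), which we adapt to online prediction with dense inputs.

## 3. Approach

We first define the problem and its benchmark, and then describe STAIR. After stating the complexity hypothesis, we prove the upper and lower bounds.

Vectors and matrices are bold, and a superscript $(t)$ marks a task. The notation $\|\cdot\|$ means the Euclidean norm for vectors and the spectral norm for matrices. Scalar functions act on symmetric matrices through their eigenvalues.

### 3.1. The Lifelong Learning Problem

The learner receives tasks $t=1,\dots,T$, each consisting of $n$ examples $(\mathbf x_i^{(t)},y_i^{(t)})$ with inputs in $\mathbb R^d$. Predicting $a$ on label $y$ costs $\mathcal L(a,y)$. We use two versions of the problem.

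In the *sequential* version the data are arbitrary. The learner sees each input, predicts $\hat y_i^{(t)}$, and then sees the label.

In the *statistical* version, the examples of task $t$ are drawn independently from a distribution $\mathcal P^{(t)}$. These distributions are arbitrary and may have different input marginals. The learner outputs a predictor $f^{(t)}$ for each task, of any form. Its risk is $\mathrm{Risk}_t(f)=\mathbb E_{\mathcal P^{(t)}}\mathcal L(f(\mathbf x),y)$, and we assume that $\mathrm{Risk}_t(0)$ is finite. A *batch* learner sees all tasks before producing any predictor.

Our upper bound holds in both versions. Our lower bound holds for batch learners in the statistical version.

### 3.2. Task Structure Model for STAIR

Fix $R\ge2$, which will enter the bounds only through $\log R$. A vector $\mathbf v$ is *admissible* if $\|\mathbf v\|\le R$ and $|\langle\mathbf v,\mathbf x\rangle|\le1$ for every input $\mathbf x$ (almost surely, in the statistical version). A library $\mathbf L\in\mathbb R^{d\times k}$ is admissible if its columns $\mathbf l_1,\dots,\mathbf l_k$ are.

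Task models have the form $\mathbf x\mapsto\langle\mathbf L\mathbf s,\mathbf x\rangle$ with a code $\mathbf s\in\mathcal S$. Unless stated otherwise, $\mathcal S=\{\mathbf s:\|\mathbf s\|_1\le B\}$. The *excess risk* is

$$\mathbb E\,\frac1T\sum_{t}\mathrm{Risk}_t(f^{(t)})-\inf_{\mathbf L\text{ admissible}}\frac1T\sum_t\min_{\mathbf s\in\mathcal S}\mathrm{Risk}_t(\mathbf L\mathbf s).$$

The benchmark is the global optimum of ELLA's population objective, with constraints in place of its two penalties.

There are two obstacles to competing with this benchmark. The first is that the components interact through the codes. Let $g_i^{(t)}$ be the negative of a subgradient of $\mathcal L(\cdot,y_i^{(t)})$ at $\hat y_i^{(t)}$, and put

$$r_t(\mathbf v)=\frac1n\sum_i g_i^{(t)}\langle\mathbf v,\mathbf x_i^{(t)}\rangle,\qquad G=\frac1{nT}\sum_{t,i}g_i^{(t)}\hat y_i^{(t)}.$$

For a convex loss, the average regret against a library and its codes satisfies

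$$\mathrm{Reg}:=\frac1{nT}\sum_{t,i}\Big[\mathcal L(\hat y_i^{(t)},y_i^{(t)})-\mathcal L(\langle\mathbf L\mathbf s^{(t)},\mathbf x_i^{(t)}\rangle,y_i^{(t)})\Big]\le\frac1T\sum_{t,j}s_j^{(t)}r_t(\mathbf l_j)-G. \tag{2}$$

Fix an even degree $p=2m$. Suppose that $\Pi>0$ and a probability vector $\mathbf w$ satisfy

$$|\langle\mathbf s,\mathbf a\rangle|\le\Pi\Big(\sum_j w_ja_j^p\Big)^{1/p}\qquad\text{for all }\mathbf s\in\mathcal S,\ \mathbf a\in\mathbb R^k. \tag{3}$$

For the $\ell_1$ ball, we may take $\mathbf w$ uniform and $\Pi=Bk^{1/p}$. By Equations 2 and 3, it suffices to control $\sum_t r_t(\mathbf v)^p$ for one admissible $\mathbf v$ at a time.

The second obstacle is that this is a non-concave polynomial in $\mathbf v$. We bound it by a quadratic form in an $\ell$-fold tensor power of $\mathbf v$, and compete with all unit vectors in that tensor space. Increasing $m$ reduces the number of examples needed. Increasing $\ell$ spends time to reduce the number of tasks.

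### 3.3. Model Update for STAIR

Set $D=\lceil d(3+8\log_2R)\rceil+2$, and choose integers $1\le m\le\ell\le D$. Each example is processed in three steps.

**Encoding the input.** STAIR keeps a list of *anchors* $\mathbf q_1,\mathbf q_2,\dots$, initially the $d$ standard basis vectors divided by $R$. Write $\mathbf C=\sum_j\mathbf q_j\mathbf q_j^\top$. If a new input has $\mathbf x^\top\mathbf C^{-1}\mathbf x>1$, it is appended to the list and $\mathbf C$ is updated.

The input is then encoded as $\boldsymbol\xi\in\mathbb R^D$, with coordinates numbered $0,\dots,D-1$. We set $\xi_j=\mathbf q_j^\top\mathbf C^{-1}\mathbf x$ for each current anchor, and set all other coordinates to zero.

**Forming a feature matrix.** Take vectors $\mathbf a_1,\dots,\mathbf a_m,\mathbf b_1,\dots,\mathbf b_m\in\mathbb R^D$ and an injection $S:[m]\to[\ell]$. Let $\mathbf O_S$ be the $\ell$-fold Kronecker product with $\mathbf a_j\mathbf b_j^\top$ in slot $S(j)$ and the identity in the remaining slots. For uniformly random $S$, define

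$$\mathbf K(\mathbf a_1,\dots,\mathbf a_m;\mathbf b_1,\dots,\mathbf b_m)=D^m\,\mathbb E_S\,\mathbf O_S.$$

At example $i$ of a task, let $\mathbf z=\sum_{j<i}g_j\boldsymbol\xi_j$, summed over that task only. Let $W_i=\varepsilon_{i+1}+\dots+\varepsilon_n+U$, where the $\varepsilon_j$ are uniform signs, $U$ is uniform on $[-1,1]$, and all are independent. With $\boldsymbol\zeta=(\mathbf z+W_i\mathbf e_0)/n$, the feature matrix is

$$\mathbf F=\tfrac12\,\mathbb E_{W_i}\big[\mathbf K+\mathbf K^\top\big],\qquad\mathbf K=\mathbf K(\boldsymbol\xi,\boldsymbol\zeta,\dots,\boldsymbol\zeta;\ \boldsymbol\zeta,\dots,\boldsymbol\zeta). \tag{4}$$

**Predicting and updating.** Let $\mathrm{clip}$ truncate to $[-\frac12,\frac12]$, and set

$$\omega=\sqrt{m/n},\qquad\Lambda=(1+mD/\ell)^m,\qquad\eta=\frac{\omega^p}{4\Lambda},\qquad\lambda=\frac{\Pi}{\omega^{p-1}}.$$

The shared knowledge is a symmetric $D^\ell\times D^\ell$ matrix $\mathbf A$, updated as in Algorithm 1. No parameter depends on $T$.

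**Algorithm 1** STAIR $(m,\ell,\Pi)$

```
initialize the anchors;  A ← 0
for each task do
    z ← 0
    for i = 1, …, n do
        receive x;  update the anchors;  compute ξ
        F ← Equation 4;   Y ← clip(ηF)
        predict ŷ ← (λ/η) · tr(exp(A) Y) / tr(exp(A))
        receive y;  g ← −(a subgradient of the loss at ŷ)
        A ← A + gY − Y²;   z ← z + gξ
    end for
end for
```

In the statistical version, let $f_i^{(t)}(\mathbf x)$ be the prediction that STAIR would make if $\mathbf x$ were the $i$th input of task $t$. The output for that task is $f^{(t)}=\frac1n\sum_if_i^{(t)}$, and it is never revised.

**Computational Complexity:** The matrix $\mathbf K$ in Equation 4 is a polynomial of degree at most $p-1$ in $W_i$, so its expectation can be computed from the moments of $W_i$. There are at most $D^\ell$ injections. Counting arithmetic operations, with eigendecomposition as a cubic-time primitive, each task costs $D^{O(\ell)}\mathrm{poly}(n)$, independently of $T$.

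When $\ell=m\le n$, we have $\|\eta\mathbf F\|\le\frac14$, so clipping is inactive. Each $f_i^{(t)}$ is then linear in $\boldsymbol\xi$. It can be stored as one vector in $\mathbb R^D$ together with the current number of anchors.

### 3.4. Base Learning Algorithms

STAIR needs a convex Lipschitz loss, which covers both of ELLA's base learners.

#### 3.4.1. Linear Regression

Suppose the labels lie in $[-1,1]$. Let $H(a)=a^2$ for $|a|\le2$ and $H(a)=4|a|-4$ otherwise. This function is convex and $4$-Lipschitz. If $\bar a$ is $a$ truncated to $[-1,1]$, then

$$(\bar a-y)^2\le H(a-y)\le(a-y)^2.$$

Running STAIR with the loss $H(a-y)/4$ and truncating its output therefore gives our upper bounds for squared loss, multiplied by four.

#### 3.4.2. Logistic Regression

For $y\in\{\pm1\}$, the loss $\ln(1+e^{-ya})$ is convex and $1$-Lipschitz, so STAIR applies directly.

### 3.5. Connection to Refuting Random Constraint Satisfaction Problems

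An *$N$-AND formula* on $\nu$ Boolean variables is a list of constraints, each a conjunction of $N$ literals on distinct variables. Its *value* is the largest fraction of constraints satisfied by one assignment. In a random formula, the constraints are independent, with uniformly chosen variables and signs.

A distribution $Q$ on $\{\pm1\}^N$ is *$q$-wise uniform* if every multilinear monomial of degree between $1$ and $q$ has mean zero under $Q$. We write $\mathbf 1$ for the all-true point.

**Refutation Hypothesis:** Fix $N,m\ge1$, a $(2m+1)$-wise uniform distribution $Q$ on $\{\pm1\}^N$, and $0<\alpha<Q(\mathbf 1)$. Fix also $\sigma\in[0,1)$ and $1<\tau'<1+m(1-\sigma)$. No randomized algorithm with running time $\nu^{O(\nu^\sigma)}$ does both of the following for all large $\nu$, on formulas with $\lfloor\nu^{\tau'}\rfloor$ constraints:

- it accepts every formula of value at least $\alpha$ with probability at least $2/3$;
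- it accepts a random formula with probability at most $1/3$.

This is a quantitative hypothesis of the kind introduced by Feige (2002) and Barak et al. (2013). It is unproved, but its sum-of-squares analogue is a theorem. Kothari et al. (2017) show that, with $\Delta\nu$ random constraints, certifying that the value is below $\alpha$ requires degree $\Omega(\nu/(\Delta^{1/m}\log\Delta))$ with high probability. Their trade-off is matched by the algorithms of Allen et al. (2015) and Raghavendra et al. (2017). The strict inequality $\alpha<Q(\mathbf 1)$ leaves room for noise, which defeats the usual attack by Gaussian elimination.

### 3.6. Performance Guarantees

We prove four results, given as Propositions 1–4:

1. STAIR competes with every admissible library on every data sequence.
2. Under the Refutation Hypothesis, no learner with comparable resources does better.
3. These bounds determine the optimal rate in Equation 1. This is the main result.
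4. A corresponding characterization holds for general sets of codes.

The upper bounds use only two assumptions:

A. The loss is convex and $1$-Lipschitz in the prediction. In particular, $|g_i^{(t)}|\le1$.

B. Every input satisfies $\|\mathbf x\|\le R$.

The first proposition needs three lemmas. In them, fix a data sequence and an admissible vector $\mathbf v$.

**Lemma 1:** There are never more than $D-2$ anchors, and every encoding has $\|\boldsymbol\xi\|\le1$. Moreover, there is $\tilde{\mathbf v}\in\mathbb R^D$ with $\|\tilde{\mathbf v}\|^2=D$ and $\tilde v_0=1$ such that $\langle\tilde{\mathbf v},\boldsymbol\xi\rangle=\langle\mathbf v,\mathbf x\rangle$ for every example.

*Proof:* Initially $\det\mathbf C=R^{-2d}$, and each appended input more than doubles the determinant. After $J$ additions, $\operatorname{tr}\mathbf C\le d/R^2+JR^2$. Put $a=J/d$. The AM–GM inequality gives

$$2^a\le1+R^4a\le R^4(1+a)\le2R^4\,2^{a/2}.$$

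Hence $a\le2+8\log_2R$, and $d+J\le D-2$.

We have $\|\boldsymbol\xi\|^2=\mathbf x^\top\mathbf C^{-1}\mathbf x$. This is at most one, either by the anchor test or because $\mathbf C\succeq\mathbf x\mathbf x^\top$ after the update. Also $\sum_j\xi_j\mathbf q_j=\mathbf x$.

Set $\tilde v_0=1$ and $\tilde v_j=\langle\mathbf v,\mathbf q_j\rangle\in[-1,1]$ for each anchor in the final list. Set the other coordinates to zero, except for coordinate $D-1$. No encoding uses that coordinate, so we choose it to make $\|\tilde{\mathbf v}\|^2=D$. ■

Since $|W_i|\le n-i+1$, Lemma 1 shows that both $\boldsymbol\xi$ and $\boldsymbol\zeta$ have norm at most one and inner product with $\tilde{\mathbf v}$ in $[-1,1]$. For example $i$ of task $t$, define

$$h_i^{(t)}(\mathbf v)=\langle\tilde{\mathbf v},\boldsymbol\xi\rangle\;\mathbb E_{W_i}\langle\tilde{\mathbf v},\boldsymbol\zeta\rangle^{p-1}.$$

**Lemma 2:** For every task,

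$$r_t(\mathbf v)^p\le\omega^p+\frac pn\sum_{i=1}^n g_i^{(t)}h_i^{(t)}(\mathbf v).$$

*Proof:* Let $\Phi_i(b)=\mathbb E(b+\varepsilon_{i+1}+\dots+\varepsilon_n)^p$. This function is convex, so for $|a|\le1$,

$$\Phi_i(b+a)\le\tfrac{1+a}2\Phi_i(b+1)+\tfrac{1-a}2\Phi_i(b-1)=\Phi_{i-1}(b)+ap\,\mathbb E(b+W_i)^{p-1}.$$

The equality uses $\frac12[\Phi_i(b+1)-\Phi_i(b-1)]=\mathbb E\,\Phi_i'(b+U)$.

Apply this at each example with $b=\langle\tilde{\mathbf v},\mathbf z\rangle$ and $a=g_i\langle\tilde{\mathbf v},\boldsymbol\xi_i\rangle$. Then $b+W_i=n\langle\tilde{\mathbf v},\boldsymbol\zeta\rangle$, and the inequalities telescope to

$$(n\,r_t(\mathbf v))^p\le\Phi_0(0)+p\,n^{p-1}\sum_ig_i^{(t)}h_i^{(t)}(\mathbf v).$$

Even moments of a sum of signs are bounded by the corresponding Gaussian moments, so $\Phi_0(0)\le(2m-1)!!\,n^m\le(mn)^m$. Divide by $n^p$. ■

The next lemma is the source of the trade-off with running time. Although $\|\mathbf F\|$ can be of order $D^m$, its action on a lifted admissible vector is much smaller.

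**Lemma 3:** The unit vector $\mathbf u=(\tilde{\mathbf v}/\sqrt D)^{\otimes\ell}$ satisfies, at every example,

$$\mathbf u^\top\mathbf F\mathbf u=h_i^{(t)}(\mathbf v),\qquad\|\mathbf F\mathbf u\|^2\le\Lambda.$$

*Proof:* Take any vectors $\mathbf a_j,\mathbf b_j$ with norm at most one and inner product with $\tilde{\mathbf v}$ in $[-1,1]$. By the definition of $\mathbf K$,

$$\mathbf u^\top\mathbf K\mathbf u=\prod_{j=1}^m\langle\tilde{\mathbf v},\mathbf a_j\rangle\langle\tilde{\mathbf v},\mathbf b_j\rangle.$$

This gives the first claim.

For the second, let $\mathbf u_S$ be the product vector with $\mathbf a_j$ in slot $S(j)$ and $\tilde{\mathbf v}/\sqrt D$ in the other slots. Then $\mathbf O_S\mathbf u=\kappa\,\mathbf u_S$, where $|\kappa|\le D^{-m/2}$ and $\kappa$ does not depend on $S$.

Let $S,S'$ be independent injections whose images share $J$ slots. In $\langle\mathbf u_S,\mathbf u_{S'}\rangle$, each of the $2(m-J)$ slots lying in exactly one image contributes a factor of magnitude at most $D^{-1/2}$. Every other slot contributes a factor of magnitude at most one. Therefore

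$$\|\mathbf K\mathbf u\|^2\le D^{2m}D^{-m}\,\mathbb E\,D^{J-m}\le\mathbb E(1+D)^J.$$

A fixed set of $j$ slots lies in the image of $S'$ with probability at most $(m/\ell)^j$. Expanding over subsets of the shared slots gives

$$\mathbb E(1+D)^J\le\sum_{j=0}^m\binom mj(mD/\ell)^j=\Lambda.$$

Transposing $\mathbf K$ exchanges the $\mathbf a_j$ with the $\mathbf b_j$, so the same bound holds for $\mathbf K^\top$. Convexity of the norm extends it to $\mathbf F$. ■

**Proposition 1:** Suppose that Equation 3 holds and that

$$T\ge T_0:=\frac8n\Big(\frac nm\Big)^{2m}\,\ell\,\Big(1+\frac{mD}\ell\Big)^m\ln D.$$

Then, for every data sequence, every admissible library and all codes in $\mathcal S$, STAIR satisfies

$$\mathrm{Reg}\le2\Pi\sqrt{m/n}.$$

The same bound holds for its excess risk. For the $\ell_1$ ball, the bound is $2B\sqrt{mk^{1/m}/n}$.

*Proof:* We bound the final matrix $\mathbf A$ from both sides in the direction $\mathbf u$ of Lemma 3.

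For $|a|\le\frac12$ we have $e^{a-a^2}\le1+a$. Since $|g|\le1$, it follows that $\exp(g\mathbf Y-\mathbf Y^2)\preceq\mathbf I+g\mathbf Y$. The Golden–Thompson inequality states that $\operatorname{tr}e^{\mathbf A+\mathbf X}\le\operatorname{tr}(e^{\mathbf A}e^{\mathbf X})$ for symmetric matrices. Each update therefore multiplies $\operatorname{tr}e^{\mathbf A}$ by at most $1+\eta g\hat y/\lambda$. The initial trace is $D^\ell$, so after $T$ tasks,

$$\mathbf u^\top\mathbf A\mathbf u\le\ln\operatorname{tr}e^{\mathbf A}\le\ell\ln D+\eta\,nT\,G/\lambda.$$

For every real $a$, we have $|a-\mathrm{clip}(a)|\le a^2/2$ and $\mathrm{clip}(a)^2\le a^2$. Hence $g\mathbf Y-\mathbf Y^2\succeq\eta g\mathbf F-2\eta^2\mathbf F^2$. Lemma 3 now gives

$$\mathbf u^\top\mathbf A\mathbf u\ge\eta\sum_{t,i}g_i^{(t)}h_i^{(t)}(\mathbf v)-2\eta^2\Lambda\,nT.$$

Combining the two bounds, every admissible $\mathbf v$ satisfies

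$$\frac1{nT}\sum_{t,i}g_i^{(t)}h_i^{(t)}(\mathbf v)\le\frac G\lambda+2\eta\Lambda+\frac{\ell\ln D}{\eta nT}\le\frac G\lambda+\omega^p. \tag{5}$$

Here the choices of $\eta$ and $T_0$ make each of the two error terms at most $\omega^p/2$.

By concavity, $a^{1/p}\le\omega+(a-\omega^p)/(p\,\omega^{p-1})$ for $a\ge0$. Apply this to $a=\sum_jw_jr_t(\mathbf l_j)^p$, and use Equation 3 and Lemma 2:

$$\sum_js_j^{(t)}r_t(\mathbf l_j)\le\Pi\omega+\lambda\sum_jw_j\,\frac1n\sum_ig_i^{(t)}h_i^{(t)}(\mathbf l_j).$$

Average over tasks and apply Equation 5 to each column. The result is at most $\Pi\omega+G+\lambda\omega^p=2\Pi\omega+G$. Equation 2 then proves the regret bound.

In the statistical version, $f_i^{(t)}$ is determined before example $i$ of task $t$ is drawn. Its expected risk thus equals the expected loss on that example. Take expectations in the regret bound for a fixed library and fixed codes, and apply Jensen's inequality to $f^{(t)}$. ■

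For the lower bound we need a distribution that imitates uniform signs but has one heavy point. Sharper estimates of this kind are due to Peled et al. (2011). The following version has a short proof.

**Lemma 4:** For $k\ge8$ and $m\ge1$, there are an integer $N\ge\Gamma_m(k)/256$ and a $(2m+1)$-wise uniform distribution $Q$ on $\{\pm1\}^N$ with $Q(\mathbf 1)>3/k$.

*Proof:* First suppose that $k^{1/m}\ge128$. Take $N=\lfloor mk^{1/m}/64\rfloor$, so that $N\ge2m$ and $N\ge\Gamma_m(k)/128$.

Under the uniform measure on the cube, a polynomial $P$ of degree at most $q$ satisfies $\|P\|_2\le e^q\|P\|_1$ (O'Donnell, 2014, Theorem 9.22). There are at most $(eN/2m)^{2m}$ multilinear monomials of degree at most $2m$. For $\deg P\le2m$, Cauchy–Schwarz therefore gives

$$|P(\mathbf 1)|\le M\|P\|_1,\qquad M=\Big(\frac{e^3N}{2m}\Big)^m\le\Big(\frac{e^3}{128}\Big)^mk<\frac k6.$$

By the Hahn–Banach theorem, there is a function $\varphi$ with $|\varphi|\le M$ and $\mathbb E[\varphi P]=P(\mathbf 1)$ for all such $P$. Form a measure from a point mass $1/M$ at $\mathbf 1$ and the density $1-\varphi/M$ with respect to the uniform measure. It is nonnegative, and it agrees with the uniform measure on all polynomials of degree at most $2m$, including constants.

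Multiply a sample from this distribution by one independent uniform sign. This preserves the even moments and removes all odd ones. The resulting $Q$ is $(2m+1)$-wise uniform and has $Q(\mathbf 1)\ge1/(2M)>3/k$.

Now suppose that $k^{1/m}<128$. Take $Q$ uniform and $N=\lfloor\log_2k\rfloor-2\ge1$, so that $Q(\mathbf 1)\ge4/k$. Let $j\le m$ be the least positive integer with $k^{1/j}<128$. Then $j\le1+\frac17\log_2k\le(N+10)/7\le2N$, and so $\Gamma_m(k)\le128j\le256N$. ■

For the remaining results, fix $k$, $n$, $\mathcal S$, $\sigma\in[0,1)$ and $\tau>1$. Let $d\to\infty$ with $R=d$ and $T=\lfloor d^\tau\rfloor$. Call a learner *$\sigma$-efficient* if training it and evaluating its predictors take time $d^{O(d^\sigma)}$. Say that it *attains* $\epsilon$ if, for all large $d$, its excess risk is at most $\epsilon$ on every sequence of task distributions satisfying Assumption B.

**Proposition 2:** Assume the Refutation Hypothesis, and let $\tau<1+m(1-\sigma)$. The following statements hold even for randomized batch learners.

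A. For absolute loss, no $\sigma$-efficient learner attains $\frac B{1500}\min\{1,\sqrt{\Gamma_m(k)/n}\}$.

B. If $n\le\Gamma_m(k)/21000$, no $\sigma$-efficient learner attains $1/30$, either for squared loss with $B\ge1$ or for logistic loss with $B\ge5$.

*Proof:* We turn a learner into a test that contradicts the hypothesis. For part A, rescaling labels and predictions lets us assume $B=1$.

If $k\ge8$, take $N$ and $Q$ from Lemma 4 and set $\alpha=3/k$. Otherwise take $N=1$, $Q$ uniform and $\alpha=1/4$. In both cases $N\ge\Gamma_m(k)/256$. Put

$$\gamma=\min\Big\{1,\tfrac19\sqrt{N/n}\Big\}.$$

The error in part A is less than $\gamma/10$, so it suffices to rule out attaining $\gamma/10$.

*The test.* Choose $\tau'$ with $\tau<\tau'<1+m(1-\sigma)$. Given a formula with $\lfloor\nu^{\tau'}\rfloor$ constraints, set $d=k\nu$. For large $\nu$ there are at least $kT$ constraints. Assign $k$ of them to each task, uniformly at random and without replacement.

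View $\mathbb R^d$ as $k$ blocks of $\nu$ coordinates. For task $t$, let literal $i$ of its $j$th constraint have variable $v_{ji}$ and sign $b_{ji}$. Draw independent uniform signs $c_1^{(t)},\dots,c_N^{(t)}$, and define the points

$$\mathbf p_i^{(t)}=c_i^{(t)}\sum_{j=1}^kb_{ji}\,\mathbf e_{(j,v_{ji})},\qquad i=1,\dots,N.$$

They have norm $\sqrt k\le R$. To sample from $\mathcal P^{(t)}$, choose $i$ uniformly and output $\mathbf p_i^{(t)}$ with a label in $\{\pm1\}$ of mean $\gamma c_i^{(t)}$.

Run the learner on $n$ examples from each task. Let $\bar f^{(t)}$ be its predictor truncated to $[-1,1]$. Accept if

$$Z:=\frac1{NT}\sum_{t,i}c_i^{(t)}\,\bar f^{(t)}(\mathbf p_i^{(t)})\ge\frac12.$$

*Formulas of value at least $\alpha$.* Let $\boldsymbol\chi\in\{\pm1\}^\nu$ be an optimal assignment. Let $\mathbf l_j$ equal $\boldsymbol\chi$ on block $j$ and zero elsewhere. This library is admissible, since its columns have norm $\sqrt\nu$ and take values $\pm1$ on all the points.

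Call a task *good* if one of the codes $\pm\mathbf e_j$ predicts $c_i^{(t)}$ at $\mathbf p_i^{(t)}$ for every $i$. A task is good whenever $\boldsymbol\chi$ satisfies one of its constraints. For $k\ge8$, a task therefore fails to be good with probability at most $(1-3/k)^k<0.05$. For $k<8$, every task is good because $N=1$.

A good task has a code of risk $1-\gamma$, and the zero code always has risk $1$. The expected benchmark is thus at most $1-0.95\gamma$.

For $y=\pm1$ we have $|a-y|\ge1-y\bar a$, so the learner's average risk is at least $1-\gamma Z$. If it attains $\gamma/10$, then $\mathbb E[1-Z]\le0.15$. Since $Z\le1$, Markov's inequality shows that the test rejects with probability at most $0.3$.

*Random formulas.* Now the literal signs are independent and uniform, so the points are jointly independent of the signs $c_i^{(t)}$. Condition on all the points, the sampled indices and labels, and the learner's coins. This fixes the predictions. The signs $c_i^{(t)}$ remain independent, with conditional means $\mu_i^{(t)}$. The conditional variance of $Z$ is at most $1/(NT)$, and hence

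$$\mathbb E|Z|\le\frac1{NT}\sum_{t,i}\mathbb E|\mu_i^{(t)}|+\frac1{\sqrt{NT}}.$$

Fix $t$ and $i$. Let $P_\pm$ be the joint law of that task's sampled indices and its labels at index $i$, given $c_i^{(t)}=\pm1$. Let $P_0$ be the same law with unbiased labels.

Index $i$ occurs $n/N$ times in expectation, and each occurrence contributes at most $\gamma^2$ to the Kullback–Leibler divergence from $P_0$. Thus $\mathrm{KL}(P_\pm\|P_0)\le n\gamma^2/N$. Bayes' rule, the triangle inequality and Pinsker's inequality give

$$\mathbb E|\mu_i^{(t)}|=\mathrm{TV}(P_+,P_-)\le\sqrt{2n\gamma^2/N}\le\sqrt2/9.$$

The test accepts with probability at most $2\sqrt2/9+o(1)<1/3$. It runs in time $\nu^{O(\nu^\sigma)}$, which contradicts the hypothesis and proves part A.

*Part B.* Here $N\ge81n$, so $\gamma=1$ and the labels are noiseless. The analysis of random formulas is unchanged, because it used only $|\bar f^{(t)}|\le1$. Consider a formula of value at least $\alpha$.

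For squared loss, the expected benchmark is below $0.05$. By Jensen's inequality, the learner's average risk is at least $(1-Z)^2$. The rejection probability is therefore at most $4(0.05+1/30)=1/3$.

For logistic loss, use $\bar f^{(t)}=\tanh(f^{(t)}/2)$ and the codes $\pm5\mathbf e_j$. The expected benchmark is at most $\ln(1+e^{-5})+0.05\ln2<0.042$. By Jensen's inequality, the average risk is at least $-\ln\frac{1+Z}2$, which exceeds $\ln\frac43$ on rejection. The rejection probability is therefore at most $(0.042+1/30)/\ln\frac43<1/3$. ■

**Proposition 3 (the optimal trade-off):** Suppose that $(\tau-1)/(1-\sigma)$ is not an integer, and let $m$ be its ceiling. Put

$$\epsilon^\star=B\min\Big\{1,\sqrt{\Gamma_m(k)/n}\Big\}.$$

For every loss satisfying Assumption A, a deterministic one-pass $\sigma$-efficient learner attains $2\epsilon^\star$. Under the Refutation Hypothesis, no $\sigma$-efficient learner attains $\epsilon^\star/1500$ for absolute loss.

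*Proof:* The choice of $m$ gives

$$1+(m-1)(1-\sigma)<\tau<1+m(1-\sigma).$$

The lower bound is then Proposition 2(A).

If $\Gamma_m(k)>n$, predicting zero has excess risk at most $B$. Otherwise, choose $j\le m$ attaining the minimum in $\Gamma_m(k)$. Run STAIR with degree $2j$ and $\ell=\max\{j,\lceil d^\sigma\rceil\}$.

Since $D=O(d\log d)$, the total time is $d^{O(d^\sigma)}$. Also $T_0\le d^{1+(j-1)(1-\sigma)+o(1)}$, which is below $T$ for large $d$. Proposition 1 applies. ■

Finally, we allow other patterns of sharing. Call a compact set $\mathcal S\subset\mathbb R^k$ *solid* if it is closed under changing the signs of coordinates and shrinking their magnitudes. Examples include all $\ell_q$ balls, and bounded codes supported on a prescribed family of overlapping groups. For a solid set containing a nonzero code, define

$$\Theta_m(\mathcal S)=\max\big\{\beta K^{1/(2m)}:\ \mathcal S\text{ contains }K\text{ codes of }\ell_1\text{ norm }\beta>0\text{ with disjoint supports}\big\}.$$

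**Proposition 4:** Let $m$ be as in Proposition 3, let $\mathcal S$ be solid, and suppose that $n\ge k^{1/m}$. Then STAIR, with $\ell=\max\{m,\lceil d^\sigma\rceil\}$, attains

$$6\ln^{3/2}(ek)\;\Theta_m(\mathcal S)\sqrt{m/n}.$$

Under the Refutation Hypothesis, no $\sigma$-efficient learner attains $\Theta_m(\mathcal S)/(1500\sqrt n)$ for absolute loss.

*Proof:* For the lower bound, take codes $\mathbf s_1,\dots,\mathbf s_K$ attaining $\Theta_m(\mathcal S)$. Given admissible vectors $\mathbf v_1,\dots,\mathbf v_K$, set column $j$ of $\mathbf L$ to $\operatorname{sign}(s_{b,j})\mathbf v_b$ when $j$ is in the support of $\mathbf s_b$. Set the remaining columns to zero. Then $\mathbf L\mathbf s_b=\beta\mathbf v_b$.

The proof of Proposition 2(A) uses only the zero code and codes with a single nonzero entry of magnitude $B$. It therefore applies with $K$ components and $B=\beta$. The claim follows because $\Gamma_m(K)\ge K^{1/m}$ and $n\ge K^{1/m}$.

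For the upper bound, we verify Equation 3 using the extremal argument of Pisier (1986). Choose nonzero codes $\mathbf s_1,\mathbf s_2,\ldots\in\mathcal S$ with disjoint supports that maximize $V^p=\sum_b\|\mathbf s_b\|_1^p$. By solidity, the $b$th largest of these norms is at most $\Theta_m(\mathcal S)b^{-1/p}$. Hence $V^p\le\Theta_m(\mathcal S)^p\ln(ek)$.

Define a probability vector $\mathbf w'$ by $w'_j=\|\mathbf s_b\|_1^{p-1}|s_{b,j}|/V^p$ on the support of each $\mathbf s_b$, and by zero elsewhere.

Take any $\mathbf s\in\mathcal S$ and $E\subseteq[k]$. Delete the coordinates in $E$ from every $\mathbf s_b$, and add the restriction $\mathbf s_E$ to the family. The supports are still disjoint. Maximality and convexity of the $p$th power give

$$V^p\ge\|\mathbf s_E\|_1^p+V^p-pV^p\,w'(E).$$

Set $w_j=(w'_j+1/k)/2$. Since $(2p)^{1/p}\le2$, we obtain $\|\mathbf s_E\|_1\le2V\,w(E)^{1/p}$.

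Now suppose that $\sum_jw_ja_j^p=1$. Then $|a_j|\le(2k)^{1/p}$ for every $j$. The set $E_y=\{j:|a_j|>y\}$ has $w(E_y)\le\min\{1,y^{-p}\}$. Therefore

$$|\langle\mathbf s,\mathbf a\rangle|\le\int_0^{(2k)^{1/p}}\|\mathbf s_{E_y}\|_1\,dy\le2V\Big(1+\frac{\ln2k}p\Big)\le3\ln^{3/2}(ek)\,\Theta_m(\mathcal S).$$

By homogeneity, Equation 3 holds with the right-hand side as $\Pi$. Apply Proposition 1 as in the preceding proof. ■

## 4. Evaluation

Our evaluation is analytical, and we report no experiments. Table 1 gives the number of examples per task needed to reach a fixed small excess risk. By Propositions 1 and 2 and Section 3.4, the entries apply to absolute, squared and logistic loss.

*Table 1. Optimal order, as a function of $k$, of the number of examples per task as $d\to\infty$. STAIR attains every entry. Optimality in the time-limited columns assumes the Refutation Hypothesis.*

| Tasks $T$ | Polynomial time | Time $d^{O(d^{1/2})}$ | Time $d^{O(d^{3/4})}$ | Unlimited time |
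|---|---|---|---|---|
| $d^{1.4}$ | $k$ | $k$ | $k^{1/2}$ | $\log k$ |
| $d^{1.9}$ | $k$ | $k^{1/2}$ | $k^{1/4}$ | $\log k$ |
| $d^{2.4}$ | $k^{1/2}$ | $k^{1/3}$ | $k^{1/6}$ | $\log k$ |
| $d^{3.4}$ | $k^{1/3}$ | $k^{1/5}$ | $k^{1/10}$ | $\log k$ |

The upper bound in the last column is Proposition 1 with $\ell=D$ and $m=\lceil\ln k\rceil$, for which $T_0=d^{1+o(1)}$. The gap between the first and last columns is therefore entirely computational. No fixed polynomial number of tasks lets a polynomial-time learner succeed with $k^{o(1)}$ examples per task.

The first two rows also compare sparse sharing with dense sharing. For $m=1$, Equation 3 holds with $\Pi=B\sqrt k$ for the entire Euclidean ball of radius $B$. The matching lower bound uses codes with one nonzero entry. For $1<\tau<2$, the two models thus have the same worst-case polynomial-time rate.

The lower bound permits reverse transfer, since a batch learner may use later tasks to improve earlier models. STAIR makes no such revisions and still matches it. In this regime, reverse transfer improves the worst-case average risk bound by at most a constant factor.

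These conclusions have three limits. First, the matching bounds hold for fixed $k$ and $n$ as $d$ grows, and they exclude the transition points. Proposition 1 is non-asymptotic, but we do not claim that the dependence of $T_0$ on $n$ is optimal. Second, the hard tasks have different input distributions, so the lower bound does not apply when all tasks share one input distribution. Third, STAIR predicts as well as the best sparse library up to the stated error, but it does not recover that library.

## 5. Conclusion

We have given a one-pass algorithm that competes with the global optimum of the sparsely shared library model on arbitrary task sequences. Under a hypothesis on refuting random formulas, its trade-off among examples, tasks and time is optimal up to absolute constants, even among batch learners. ELLA's observation that sequential learning can keep pace with efficient batch learning therefore has a worst-case counterpart. Efficiency itself has a cost: between about $d^m$ and $d^{m+1}$ tasks, a polynomial-time learner needs order $\Gamma_m(k)$ examples per task in place of $\log k$. It remains to determine the trade-off when $k$ and $n$ grow polynomially with $d$, and the further cost of returning an explicit sparse library.

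## References

Allen, S.R., O'Donnell, R., and Witmer, D. How to refute a random CSP. In *FOCS*, 2015.

Alquier, P., Mai, T.T., and Pontil, M. Regret bounds for lifelong learning. In *AISTATS*, 2017.

Balcan, M.-F., Blum, A., and Vempala, S. Efficient representations for lifelong learning and autoencoding. In *COLT*, 2015.

Barak, B. and Moitra, A. Noisy tensor completion via the sum-of-squares hierarchy. In *COLT*, 2016.

Barak, B., Kindler, G., and Steurer, D. On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. In *ITCS*, 2013.

Bullins, B., Hazan, E., Kalai, A., and Livni, R. Generalize across tasks: Efficient algorithms for linear representation learning. In *ALT*, 2019.

Cover, T.M. Behavior of sequential predictors of binary sequences. In *Fourth Prague Conference on Information Theory*, 1965.

Daniely, A., Linial, N., and Shalev-Shwartz, S. More data speeds up training time in learning halfspaces over sparse vectors. In *NeurIPS*, 2013.

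Diakonikolas, I. and Kane, D.M. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

Diakonikolas, I., Kane, D.M., Karmalkar, S., Liu, S., and Pittas, T. Batch list-decodable linear regression via higher moments. arXiv:2503.09802, 2025.

Feige, U. Relations between average case complexity and approximation complexity. In *STOC*, 2002.

Gentile, C. The robustness of the $p$-norm algorithms. *Machine Learning*, 53(3), 2003.

Guruswami, V., Kothari, P.K., and Manohar, P. Algorithms and certificates for Boolean CSP refutation: Smoothed is no harder than random. In *STOC*, 2022.

Hazan, E. and Ma, T. A non-generative framework and convex relaxations for unsupervised learning. In *NeurIPS*, 2016.

Hazan, E., Kale, S., and Shalev-Shwartz, S. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

Kong, W., Somani, R., Kakade, S., and Oh, S. Robust meta-learning for mixed linear regression with small batches. In *NeurIPS*, 2020.

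Kothari, P.K., Mori, R., O'Donnell, R., and Witmer, D. Sum of squares lower bounds for refuting any CSP. In *STOC*, 2017.

Kumar, A. and Daumé III, H. Learning task grouping and overlap in multi-task learning. In *ICML*, 2012.

Maurer, A., Pontil, M., and Romera-Paredes, B. Sparse coding for multitask and transfer learning. In *ICML*, 2013.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Peled, R., Yadin, A., and Yehudayoff, A. The maximal probability that $k$-wise independent bits are all 1. *Random Structures & Algorithms*, 38(4), 2011.

Pisier, G. Factorization of operators through $L_{p\infty}$ or $L_{p1}$ and non-commutative generalizations. *Mathematische Annalen*, 276, 1986.

Raghavendra, P., Rao, S., and Schramm, T. Strongly refuting random CSPs below the spectral threshold. In *STOC*, 2017.

Ruvolo, P. and Eaton, E. ELLA: An efficient lifelong learning algorithm. In *ICML*, 2013.

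Steinhardt, J. and Liang, P. Adaptivity and optimism: An improved exponentiated gradient algorithm. In *ICML*, 2014.

Tsuda, K., Rätsch, G., and Warmuth, M.K. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research*, 6, 2005.

Wang, Z., Zhang, C., and Vinayak, R.K. Bridging lifelong and multi-task representation learning via algorithm and complexity measure. arXiv:2511.01847, 2025.

Wein, A.S., El Alaoui, A., and Moore, C. The Kikuchi hierarchy and tensor PCA. In *FOCS*, 2019.

Woodruff, D.P. and Yasuda, T. High-dimensional geometric streaming in polynomial space. In *FOCS*, 2022.
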